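# Overrelaxation with $m$ linear equations: a cubic margin for cyclic order and a doubly exponential one for free steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual coordinate ascent for minimizing a strongly convex function with Lipschitz gradient and condition number at most $\kappa>1$, subject to $m$ consistent linear equations. Each step multiplies one residual by $1-\omega$, with $\omega$ constant, and no ascent test is made. Kiwiel's free-steering theorem covers $\omega<1+\kappa^{-1/2}$. Above this value a step may lower the dual objective. We determine how much further $\omega$ can be raised while convergence is kept on all such problems. For fixed $\kappa$, this margin is $\Theta(m^{-3})$ in cyclic order and $2^{-2^{\Theta(m)}}$ under free steering. For exact linesearches on the same class, the worst ratio of squared displacement to dual gain is $2^{2^{\Theta(m)}}$, and the lower bound holds already for the Euclidean cost.

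**Key words.** Convex programming, dual coordinate ascent, overrelaxation, free steering, products of projections, lower bounds.

## 1 Introduction

Consider the consistent problem
$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b, \tag{1.1}$$
where $A$ has at most $m$ rows and $f:\mathbb R^n\to\mathbb R$ is strongly convex with Lipschitz gradient and condition number at most $\kappa>1$.

Bregman's method [Bre67] annihilates one residual at a time by changing one multiplier. Its relaxed version [DPI86] multiplies that residual by $1-\omega$. Kiwiel [Kiw97] proved convergence, for a much wider class of costs, under *free steering*: every row is used infinitely often, in any order. When $\omega>1$ he requires a sufficient ascent test. On our class this test holds automatically for $\omega<1+\kappa^{-1/2}$, and it can fail for every larger $\omega$. For quadratic costs it holds for all $\omega<2$, so there the order does not affect the range of convergence. Sufficient conditions for other forms of nonlinear overrelaxation appear in [Sch68, BrK84].

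We ask how far Kiwiel's theorem extends once ascent is lost, and whether the order then matters. Let $\mu_c(m)$ and $\mu_f(m)$ be the amounts by which a constant $\omega$ may exceed $1+\kappa^{-1/2}$, in the worst case over (1.1), in cyclic order and under free steering respectively. We prove
$$c\,m^{-3}\le\mu_c(m)\le C\,m^{-3},\qquad 2^{-2^{Cm}}\le\mu_f(m)\le C\,2^{-2^{m/2-2}}. \tag{1.2}$$
Here and below, $c$ and $C$ denote positive constants that depend only on $\kappa$. Thus convergence survives the loss of ascent, uniformly in the matrix, but free steering tolerates far less than cyclic order does.

The reason is that free steering can move the iterate a long way at almost no cost in the dual objective. Angle-independent bounds on such movement were introduced for orthogonal projections in [KKM09], using functions whose gradients are tangent to the subspaces. In the other direction, [KoM14, KoP17] imitate long chains of projections with a few subspaces of unbounded codimension. We know of no earlier determination of the growth rate for hyperplanes, nor of such bounds for nonquadratic costs.

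Several tools are borrowed. Tangent Lipschitz vector fields come from Lipschitz stratification [Mos85], and Lemma 3.2 is an argument of Young's type [You36]. Our free-steering example carries out Fourier–Motzkin elimination, reusing variables in the spirit of [DaH88]. The cyclic convergence proof uses the resolvent property of products of projections [DeD99, BaS16]. The cyclic example has nearly parallel rows, as in [SuY21], and produces a cycle by interpolation, as in [GTD23].

Section 2 states the method and its basic inequalities. Sections 3 and 4 prove the two free-steering bounds, and §5 treats cyclic order. Section 6 discusses exact linesearches and limitations. Two technical proofs are in the Appendix.

## 2 The algorithm and its margins

Put $\sigma=\kappa^{-1/2}$. Let $\mathcal F$ be the class of functions $f$, on any Euclidean space, for which $f-\frac\sigma2|\cdot|^2$ and $\frac1{2\sigma}|\cdot|^2-f$ are convex. Scaling $f$ does not affect the primal iterates, so we assume $f\in\mathcal F$. The class is closed under conjugation, restriction to subspaces, translation and addition of affine functions.

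The rows $a^i$ of $A$ are unit vectors, and $e^i$ is the $i$th coordinate vector. Let
$$q(p)=-f^*(-A^Tp)-\langle p,b\rangle,\qquad x(p)=\nabla f^*(-A^Tp),\qquad r(p)=Ax(p)-b.$$

**Algorithm 2.1.** Given $p^k$, choose a row $i_k$ and set $p^{k+1}=p^k+t_ke^{i_k}$, where $t_k$ is the unique number for which
$$r_{i_k}(p^{k+1})=(1-\omega)\,r_{i_k}(p^k).$$

This is [Kiw97, Algorithm 2.10] for equations, with $\omega_k=\omega$ and with its test (2.14) omitted. Write $x^k=x(p^k)$. The primal step is determined by the residual relation and by $\nabla f(x^{k+1})-\nabla f(x^k)\in\mathbb Ra^{i_k}$. Hence any $x^1$ may serve as a start: subtract $\langle\nabla f(x^1),\cdot\rangle$ from $f$ and take $p^1=0$.

**Definition 2.2.** The margin $\mu_f(m)$ is the supremum of those $\mu\in[0,1-\sigma]$ with the following property. For every $\omega\in[1,1+\sigma+\mu)$, every problem (1.1) with $f\in\mathcal F$ and at most $m$ rows, every start and every free-steering order, $x^k$ converges to the solution. The margin $\mu_c(m)$ is defined in the same way for cyclic order.

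From now on $1\le\omega\le(3+\sigma)/2$. Put
$$\gamma=\frac{1-\sigma}{1+\sigma},\qquad\beta=\frac\sigma{1-\sigma^2},\qquad\lambda=\frac{2-\omega}\omega,\qquad\varepsilon=\max\{\gamma-\lambda,0\}.$$
Then $\lambda\ge c$. If $\omega\le1+\sigma$ then $\varepsilon=0$. Otherwise $\varepsilon$ is within a factor 2 of $\omega-1-\sigma$.

**Lemma 2.3** ([THG17, Thm 4], rearranged). *Finitely many triples $(y^i,g^i,\psi_i)$ are points, gradients and values of some $\psi\in\mathcal F$ iff, for all $i,j$, with $\Delta y=y^j-y^i$ and $\Delta g=g^j-g^i$,*
$$2(\psi_j-\psi_i)-\langle g^i+g^j,\Delta y\rangle\le\gamma\langle\Delta g,\Delta y\rangle-\beta|\Delta g-\Delta y|^2.$$

Let $p^*$ maximize $q$, and let $Z=\operatorname{im}A^T$ and $d=\dim Z\le m$. For $y=-A^T(p-p^*)$ put $\psi(y)=q(p^*)-q(p)$. Then $\psi\in\mathcal F$ on $Z$, $\psi(y)\ge\sigma|y|^2/2$, and $r_i(p)=\langle a^i,\nabla\psi(y)\rangle$. Along a run, write
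$$g^k=\nabla\psi(y^k),\qquad w^k=g^k-y^k,\qquad s^k=y^{k+1}-y^k,\qquad S_k=\langle g^{k+1}-g^k,s^k\rangle.$$
The step $s^k$ is parallel to $a^{i_k}$, and
$$\langle g^k,s^k\rangle=-S_k/\omega,\qquad|\langle a^{i_k},g^k\rangle|\le|s^k|/\sigma. \tag{2.1}$$

A *window* $I=[i,j]$ consists of the indices $i,\dots,j$ and the steps $i,\dots,j-1$. For a vector sequence $G$, let $\operatorname{osc}_IG$ be the diameter of $\{G^k:k\in I\}$. The *diameter* of $I$ is $\rho(I)=\operatorname{osc}_Iy$. With sums over the steps of $I$, define
$$E(I)=\sum|s^k|^2,\qquad D(I)=\psi(y^i)-\psi(y^j)+\frac\varepsilon2\sum S_k,\qquad B_G(I)=\sum\langle G^k-G^i,s^k\rangle.$$

**Lemma 2.4.** *For every window $I=[i,j]$,*
$$\beta\sum|w^{k+1}-w^k|^2\le2D(I), \tag{2.2}$$
$$E(I)\le C\big(D(I)+|y^j-y^i|^2+|B_w(I)|\big). \tag{2.3}$$

*Proof.* By (2.1), $\langle g^k+g^{k+1},s^k\rangle=-\lambda S_k$. Applying Lemma 2.3 to each step gives (2.2).

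Let $\Delta y=y^j-y^i$. Since $B_y=(|\Delta y|^2-E)/2$ and $B_g=B_y+B_w$,
$$D\ge-\langle g^i,\Delta y\rangle-\frac{|\Delta y|^2}{2\sigma}\ge\frac1\omega\sum S_k-\frac E2+B_w-\frac{|\Delta y|^2}{2\sigma}.$$
By (2.2), $\sum S_k\ge E-C\sqrt{ED}$. As $1/\omega-1/2=\lambda/2\ge c$, (2.3) follows. ∎

**Lemma 2.5.** *Suppose that $E[1,j]\le K(D[1,j]+|y^j|^2)+K'$ for infinitely many $j$, and that $\varepsilon K\le\sigma^2/2$. Then $\sum_k|s^k|^2<\infty$.*

*Proof.* On $[1,j]$ we have
$$D+|y^j|^2\le\frac2\sigma\big(D+\psi(y^j)\big)\le\frac2\sigma\psi(y^1)+\frac{\varepsilon E}{\sigma^2}.$$
Insert this in the hypothesis and absorb the last term. ∎

## 3 Convergence under free steering

Our aim is to remove $B_w$ from (2.3), at the price of a doubly exponential coefficient of $D$. The lemmas of this section hold for any order of the rows.

Let $T=(Cm)^{4^m}$, with $C$ large. We write $X\lesssim Y$ if $X\le T^aY$ for an absolute constant $a$. The first lemma is proved in the Appendix.

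**Lemma 3.1.** *There are an orthonormal basis $u_1,\dots,u_d$ of $Z$, with coordinates $z_j$, finite nonempty sets $\mathcal L_j$ of linear forms in $z_{j+1},\dots,z_d$, and maps $F_j:Z\to Z$ with the following properties. Put $\delta_j(z)=\min_{\ell\in\mathcal L_j}|z_j-\ell(z)|$.*

*(a) The number $\prod_j|\mathcal L_j|$, the norms of the forms, and the Lipschitz constants of $\delta_j$ and $F_j$ are at most $(4m)^{2^m}$.*

*(b) Coordinate $j$ of $F_j$ equals $\delta_j$, its later coordinates vanish, and $|F_j|\le(4m)^{2^m}\delta_j$.*

*(c) $|h(F_j(z))|\lesssim|h(z)|$ whenever $h=z_i-\ell$ with $\ell\in\mathcal L_i$, or $h=\langle a^i,\cdot\rangle$.*

Windows of diameter zero contribute nothing below and are ignored. A *packing* is a family of windows in which any two whose diameters lie in the same dyadic range $(2^{t-1},2^t]$ share no step. Let $Q(I)$ and $P(I)$ be the maxima of
$$\sum_J\rho(J)^2\qquad\text{and}\qquad\sum_J(\operatorname{osc}_Jw)^2,$$
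respectively, over packings of subwindows $J$ of $I$. Clearly $E(I)\le Q(I)$ and $\rho(I)^2\le Q(I)$. We use two elementary facts.

*Splitting.* In each member $J$ of a packing, choose step-disjoint subwindows of diameter at least $\theta\rho(J)$, where $0<\theta\le1$. The chosen windows split into at most $2/\theta$ packings. To see this, sort the $J$ by their dyadic exponent modulo $1+\lceil\log_2(1/\theta)\rceil$.

*Chaining.* Suppose some sets of indices cover a window, and both ends of each step lie in one of the sets. Then an oscillation over the window is at most the sum of the oscillations over the sets.

**Lemma 3.2.** *Every window $I$ contains a packing such that, for every $G$,*
$$|B_G(I)|\le4\sum_J\rho(J)\operatorname{osc}_JG.$$
*In particular, $|B_w(I)|\le4\sqrt{Q(I)P(I)}$.*

*Proof.* Use induction on the number of steps. Let $I=[i,j]$ and $\rho(I)\in(2^{t-1},2^t]$. Let $l$ be the first index with $\rho[i,l]>2^{t-1}$. Then
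$$B_G(I)=B_G[i,l-1]+B_G[l,j]+\langle G^{l-1}-G^i,s^{l-1}\rangle+\langle G^l-G^i,y^j-y^l\rangle.$$
The last two terms total at most $4\rho[i,l]\operatorname{osc}_{[i,l]}G$ in modulus. The window $[i,l]$, together with the packings for $[i,l-1]$ and $[l,j]$, forms a packing. ∎

Let $\Lambda\ge1$ exceed the Lipschitz constants of the functions $\delta_j\circ\nabla\psi$. Call a coordinate $j$ *slow* on a window $J$ if
$$\delta_j(g^k)\ge\Lambda\rho(J)\quad\text{for all }k\in J,$$
and *fast* otherwise. The *type* of $J$ is its number of fast coordinates. A slow coordinate stays slow on subwindows.

Let $R(J)$ be the minimum of $\delta_j(g^k)$ over slow $j$ and $k\in J$, or $\infty$ if no coordinate is slow. Define $Q_\tau$ and $P_\tau$ like $Q$ and $P$, using only windows of type at most $\tau$. They vanish for $\tau=-1$, and they equal $Q$ and $P$ on windows of type at most $\tau$.

The implied exponents in the next two lemmas do not depend on $\Lambda$.

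**Lemma 3.3.** *Let $J$ have diameter $\rho$, and let $0<\theta\le1$. Call $k\in J$ central if $\delta_j(g^k)\le\theta\rho$ for all fast $j$.*

*(a) The central indices fall into $\lesssim1$ classes such that, for $k<l$ in one class,*
$$|y^l-y^k|\lesssim\theta\rho+Q[k,l]/R(J).$$

*(b) A subwindow of diameter at most $\theta\rho/(2\Lambda)$ that contains a noncentral index has smaller type than $J$.*

*Proof.* (a) Classify a central index by choosing, for each fast $j$, a form $h_j=z_j-\ell_j$ that attains $\delta_j$. Let $k<l$ lie in one class, and put $\Delta y=y^l-y^k$ and $\Delta g=g^l-g^k$. Then $|h_j(\Delta g)|\le2\theta\rho$ for fast $j$.

For slow $j$, put $v_j=F_j(g^k)/\delta_j(g^k)$. By Lemma 3.1(c) and (2.1), $|\langle F_j(g^i),s^i\rangle|\lesssim|s^i|^2$ for every step $i$. Sum this over $[k,l]$ and apply Lemma 3.2 with $G=F_j(g)$. We obtain
$$|\langle v_j,\Delta y\rangle|\lesssim Q[k,l]/R(J).$$

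Expand
$$\Delta g=\sum_{j\text{ slow}}c_jv_j+\sum_{j\text{ fast}}c_ju_j.$$
This basis is unit triangular, so Lemma 3.1(b) gives $|c_j|\lesssim|\Delta y|\le\rho$. For fast $i$ and slow $j$, Lemma 3.1(c) gives $|h_i(v_j)|\lesssim\theta\rho/R(J)\le\theta$. The matrix $(h_i(u_j))$ over fast $i,j$ is also unit triangular. Applying the $h_i$ to the expansion therefore gives $|c_j|\lesssim\theta\rho$ for fast $j$. Hence
$$\sigma|\Delta y|^2\le\langle\Delta g,\Delta y\rangle\lesssim|\Delta y|\big(\theta\rho+Q[k,l]/R(J)\big).$$

(b) Some fast $j$ has $\delta_j>\theta\rho$ at the noncentral index. Then $\delta_j\ge\theta\rho/2$ throughout the subwindow, so $j$ is slow there. ∎

**Lemma 3.4.** *Let $V$ be $D$ or some $Q_\tau$. Every packing in $I$ satisfies*
$$\sum_J\frac{\rho(J)}{R(J)}V(J)\lesssim\frac{V(I)}\Lambda.$$

*Proof.* Group the windows with $R(J)<\infty$ by the integer $t$ for which $2^t\le R(J)/\rho(J)<2^{t+1}$. Only values with $2^{t+1}>\Lambda$ occur.

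If $J$ contains step $k$, then $R(J)\le\delta_j(g^k)\le2R(J)$ for some $j$. For fixed $t$ and $k$, this confines $\rho(J)$ to $3d$ dyadic ranges. So at most $3d$ windows of a group contain any given step. Being intervals, the windows of a group split into $3d$ step-disjoint families. On each family, $\sum V(J)\le V(I)$. Now sum over $t$. ∎

**Lemma 3.5.** *$Q(I)\le T^{O(m)}E(I)$ for every window $I$.*

*Proof.* Let $\theta$ be a fixed negative power of $T$, and put $\theta'=\theta/(4\Lambda)$. If $\theta$ is small enough, every window $J$ of diameter $\rho$ has one of these properties:

(i) $Q(J)/R(J)>\theta\rho$;

(ii) $J$ contains a step of length at least $\theta'\rho$;

(iii) all steps of $J$ are shorter than $\theta'\rho$, and $J$ contains a noncentral index.

Otherwise, chaining the classes of Lemma 3.3(a), each enlarged by its neighboring indices, would give $\rho\lesssim\theta\rho$. This choice of $\theta$ does not depend on $\Lambda$.

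Take a packing that attains $Q_\tau(I)$. In case (i),
$$\rho^2\le\theta^{-1}\frac{\rho}{R(J)}Q_\tau(J).$$
By Lemma 3.4, these windows contribute at most $Q_\tau(I)/2$ once $\Lambda$ is a large fixed power of $T$.

In case (iii), grow a subwindow from the noncentral index until its diameter lies in $[\theta'\rho,2\theta'\rho]$. By Lemma 3.3(b) its type is less than $\tau$. By splitting, cases (ii) and (iii) together contribute at most $2\theta'^{-3}(E(I)+Q_{\tau-1}(I))$.

Thus $Q_\tau\lesssim E+Q_{\tau-1}$. Iterate up to $\tau=d$. ∎

We now replace $T$ by $T^m$, so that $Q\lesssim E$. Still $\log\log T\le Cm$. Since $Q$ does not depend on $\Lambda$, we may choose $\Lambda$ afresh.

**Lemma 3.6.** *For every window $I=[i,j]$,*
$$E(I)\le C|y^j-y^i|^2+2^{2^{Cm}}D(I).$$

*Proof.* We first derive a recursion for $P_\tau$. Let $0<\theta\le1$ and $\theta'=\theta/(4\Lambda)$. Take a packing that attains $P_\tau(I)$, and a member $J$ of diameter $\rho$. Let $\Delta(J)\le\rho$ be the largest $|y^l-y^k|$ for $k,l$ in one class of Lemma 3.3(a), or 0 if no index is central.

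Cut the indices of $J$ greedily into maximal consecutive *blocks* of diameter at most $\theta'\rho$. Call the steps between blocks *links*.

Suppose $J$ has at least $\theta'^{-5}$ links. A block together with the following link has diameter above $\theta'\rho$. So $\rho^2$ is at most $\theta'^3$ times the sum of the squares of these diameters. Since $\operatorname{osc}_Jw\lesssim\rho$, splitting shows that all such $J$ contribute $\lesssim\theta^2E(I)$.

Suppose $J$ has fewer links. For each class, take the union of the blocks that meet it. Chain these unions, the remaining blocks and the links. This gives
$$\operatorname{osc}_Jw\lesssim\Delta(J)+\theta\rho+\sum_{J'}\operatorname{osc}_{J'}w.$$
Here $J'$ runs over those links and remaining blocks whose diameter is at least $\theta'^6\rho$; the smaller ones are absorbed in $\theta\rho$. There are at most $3\theta'^{-5}$ terms. The remaining blocks have type less than $\tau$ by Lemma 3.3(b), and (2.2) controls the links. Cauchy–Schwarz and splitting yield
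$$P_\tau(I)\lesssim\sum_J\Delta(J)^2+\theta^2E(I)+(\Lambda/\theta)^{11}\big(P_{\tau-1}(I)+D(I)\big), \tag{3.1}$$
with an implied exponent independent of $\Lambda$ and $\theta$.

Fix $\Lambda$ as a sufficiently large absolute power of $T$. We prove by induction on $\tau$ that
$$P_\tau(I)\le\eta E(I)+(T/\eta)^{b_\tau}D(I)\qquad\text{for all }I\text{ and }0<\eta\le1, \tag{3.2}$$
where $b_{-1}=1$ and $b_\tau=ab_{\tau-1}$ for an absolute constant $a$. Assume (3.2) for $\tau-1$, and write $b=b_{\tau-1}$. We use (3.1) twice.

*First use.* Lemma 3.3(a) and $\Delta(J)\le\rho(J)$ give
$$\Delta(J)^2\lesssim\theta^2\rho(J)^2+\frac{\rho(J)}{R(J)}Q(J).$$
By Lemma 3.4, $\sum_J\Delta(J)^2\lesssim(\theta^2+1/\Lambda)E(I)$. Take $\theta=1/\Lambda$, and use the induction hypothesis with $\eta=\Lambda^{-23}$. Then
$$P_\tau(I)\lesssim E(I)/\Lambda+T^{O(b)}D(I).$$
If $I$ has type at most $\tau$, then $P(I)=P_\tau(I)$. Since $|B_w|\le4\sqrt{QP}$, $Q\lesssim E$ and $\Lambda$ is large, the term $C|B_w|$ in (2.3) is at most $E/2+T^{O(b)}D$. Therefore
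$$E[i,j]\le C|y^j-y^i|^2+T^{O(b)}D[i,j]\qquad\text{on windows of type at most }\tau. \tag{3.3}$$

*Second use.* Let $\theta$ be arbitrary again. Apply (3.3) to a subwindow $[k,l]$ that attains $\Delta(J)$. Lemma 3.3(a) now gives
$$\Delta(J)\lesssim\theta\rho(J)+\frac{\Delta(J)^2+T^{O(b)}D(J)}{R(J)}.$$
The quadratic term can be absorbed, because $\Delta(J)/R(J)\le1/\Lambda$. Hence
$$\Delta(J)^2\lesssim\theta^2\rho(J)^2+T^{O(b)}\frac{\rho(J)}{R(J)}D(J).$$
Insert this in (3.1). Use Lemma 3.4, and the induction hypothesis with $\eta=\theta^{13}$, to get
$$P_\tau(I)\lesssim\theta^2E(I)+(T/\theta)^{O(b)}D(I).$$
Given $\eta$, take $\theta=\eta T^{-a'}$ with $a'$ a large absolute constant. This proves (3.2) for $\tau$.

The lemma is (3.3) with $\tau=d$. ∎

**Theorem 3.7.** *For fixed $\kappa>1$, $\mu_f(m)\ge2^{-2^{Cm}}$.*

*Proof.* Let $\omega\le1+\sigma+2^{-2^{Cm}}$, with $C$ large. Lemmas 3.6 and 2.5 give $\sum|s^k|^2<\infty$. By Lemma 3.5, $\{y^k\}$ is a Cauchy sequence. Every row is used infinitely often, so by (2.1) all residuals vanish at its limit. Hence $x^k$ tends to the solution. ∎

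## 4 Divergence under free steering

We first make $2k+2$ hyperplanes imitate $2^{2^k}$ lines.

Fix two inner products on $\mathbb R^n$. In either of them, let $\Pi_U$ be the orthogonal projection onto a subspace $U$. The relaxed projection $(1-\omega)\mathrm{Id}+\omega\Pi_H$ onto a hyperplane $H$ through 0 is nonexpansive.

A list of hyperplanes *imitates $U$ within $\xi$* if, for each of the two inner products, some product $R_N\cdots R_1$ of their relaxed projections satisfies
$$\|R_N\cdots R_1-\Pi_U\|\le\xi,\qquad\|(R_l\cdots R_1-\mathrm{Id})\Pi_U\|\le\xi\quad\text{for all }l\le N. \tag{4.1}$$
A finite family $\mathcal U$ of subspaces is *$m$-realizable* if, for every invertible $G$ and every $\xi>0$, some $m$ hyperplanes imitate all $GU$, $U\in\mathcal U$, within $\xi$.

**Lemma 4.1.** *Let $n=2k+2$ and $\eta=2^{-2^k}$. The lines spanned by*
$$z_\theta=(\theta,1,0,\dots,0),\qquad\theta\in2\eta\mathbb Z\cap[-1,1),$$
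*form an $n$-realizable family.*

*Proof.* Any $m$ hyperplanes are $m$-realizable, since the powers of a relaxed projection converge to the projection. Realizability is preserved by two operations.

- We may adjoin an intersection $U\cap U'$. Indeed $(\Pi_U\Pi_{U'})^N\to\Pi_{U\cap U'}$. Choose $N$ first, and then imitate each factor within $\xi/(4N)$.
- We may replace all members $U$ by $\lim_{t\to0}G_tU$, if the $G_t$ are invertible and these limits exist.

These operations eliminate variables. Suppose the family consists of the subspaces $\{x_1=\dots=x_{j-1}=0,\ \ell=0\}$ for a list of forms $\ell$ in $x_j,\dots,x_n$, at least one of which involves $x_j$. Intersect each member with each member whose form involves $x_j$. Then multiply coordinate $j$ by $t\to0$. We obtain the subspaces $\{x_1=\dots=x_j=0,\ \ell'=0\}$, where $\ell'$ is any old form free of $x_j$, or the result of eliminating $x_j$ from two old forms.

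Put $\eta_j=2^{-2^j}$ and $\Theta_j=\eta_j\mathbb Z\cap[0,1)$, so that $\Theta_{j+1}=\Theta_j+\eta_j\Theta_j$. In the variables $u_0,v_0,\dots,u_{k-1},v_{k-1},u_k,h$, start from the $2k+2$ hyperplanes
$$u_0=0,\qquad u_0=h/2,\qquad v_j=u_j,\qquad u_{j+1}=v_j+\eta_ju_j\qquad(0\le j<k).$$
Suppose we have the equations $u_j=\theta h$ for all $\theta\in\Theta_j$, as we do for $j=0$. Eliminating $u_j$ gives
$$v_j=\theta h\qquad\text{and}\qquad u_{j+1}=v_j+\eta_j\theta'h\qquad\text{for all }\theta,\theta'\in\Theta_j.$$
Eliminating $v_j$ then gives $u_{j+1}=(\theta+\eta_j\theta')h$.

We end with the lines $u_k=\theta h$, $\theta\in\Theta_k$, on which all other variables vanish. Take $2u_k-h$ and $h$ as the first two coordinates. ∎

**Theorem 4.2.** *For fixed $\kappa>1$, $\mu_f(m)\le C\,2^{-2^{m/2-2}}$. For large $m$, this is witnessed by a separable piecewise quadratic cost and a periodic order under which $|x^k|\to\infty$.*

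*Proof.* We may assume that $m$ is large. Let $k=\lfloor(m-3)/2\rfloor$, and take $n$ and $\eta$ from Lemma 4.1. Let $b=0$ and
$$f(x)=\tfrac12\Big(\sigma\min\{x_1,0\}^2+\sigma^{-1}\max\{x_1,0\}^2+\sum_{j\ge2}x_j^2\Big).$$
Then $f\in\mathcal F$. On the halfspace $\pm x_1\ge0$ we have $f=\frac12\|\cdot\|_\pm^2$ for a diagonal inner product. A relaxed $\|\cdot\|_\pm$-projection with both ends in that halfspace is a step of Algorithm 2.1. The step for the row $x_1=0$ multiplies $x_1$ by $1-\omega$ and fixes the other coordinates.

Let $\omega=1+\sigma+C_1\eta$, and fix an even integer $H>2/\sigma$. Starting at $z_{-1}$, consider the following ideal cycle, in which $\theta$ runs over the grid of Lemma 4.1.

1. Relax the row $x_1=0$.
2. Project in $\|\cdot\|_+$ onto the lines $\mathbb Rz_\theta$ with $H\eta\le\theta\le\omega-1$, in decreasing order of $\theta$.
3. Relax the row $x_1=0$.
4. Project in $\|\cdot\|_-$ onto the lines with $-1\le\theta\le(1-\omega)H\eta$, in decreasing order of $\theta$.

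Stage 1 raises $f$ from $(1+\sigma)/2<1$ by
$$\frac{(\omega-1)^2-\sigma^2}{2\sigma}\ge C_1\eta.$$
Each projection onto $\mathbb Rz_\theta$ starts at a point $tz_{\theta'}$ with $t>0$ and $|\theta'-\theta|\le2\eta$. So it loses at most a fraction $4\eta^2/\sigma$ of $f$. There are at most $1/\eta$ projections, and stage 3 loses at most a fraction $H^2\eta^2/\sigma$. Hence, if $C_1$ is large, the cycle maps $z_{-1}$ to $\tau z_{-1}$ with $\tau>1$. The composition of these linear maps has rank one, so $\tau$ is a simple eigenvalue.

Now replace each projection by a product (4.1), using the hyperplanes of Lemma 4.1. For small $\xi$, the new composition has an eigenvector $x^1$ near $z_{-1}$ with eigenvalue above 1.

We check that the orbit of $x^1$ is a run of the algorithm. During the product for $\theta$, the second inequality of (4.1) keeps all iterates within
$$\|tz_{\theta'}-tz_\theta\|_\pm+o(1)$$
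of $tz_\theta$ as $\xi\to0$. Their first coordinates therefore differ from $t\theta$ by at most $2\eta t+o(1)$. All the lines used have $|\theta|>2\eta$, so the iterates stay in the correct halfspace. By homogeneity, the same holds in every later cycle.

Delete any unused rows. At most $2k+3\le m$ remain, each is used in every cycle, and the run tends to infinity. ∎

## 5 Cyclic relaxation

In cyclic order, a sweep acts on $g$ as a fixed linear map plus an error controlled by $D$.

**Lemma 5.1.** *$\mu_c(m)\ge c\,m^{-3}$.*

*Proof.* We may assume that there are exactly $m$ rows. Let $I_t$ be the window of sweep $t\ge0$, and let $G_t$ be the value of $g$ at its start. By (2.2) and Cauchy–Schwarz, $|B_w(I_t)|\le Cm\sqrt{D(I_t)E(I_t)}$. So (2.3) gives
$$E(I_t)\le C\big(m^2D(I_t)+|G_{t+1}-G_t|^2\big). \tag{5.1}$$

For $a=a^{i_k}$ we have
$$g^{k+1}=(\mathrm{Id}-\omega aa^T)g^k+(\mathrm{Id}-aa^T)(w^{k+1}-w^k).$$
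Hence $G_{t+1}=WG_t+V_t$, where $W$ is the product of the $m$ relaxed projections and $|V_t|^2\le CmD(I_t)$.

Apply the factors of $W$ in turn to a complex vector $u$, and let $\tau_i$ be the residual of row $i$ just before its factor acts. Then
$$|u|^2-|Wu|^2=\lambda\omega^2\sum|\tau_i|^2,$$
so $\|W\|<1$ on $Z$. Also $|(a^i)^Tu|\le\omega\sum_l|\tau_l|$, whence
$$|u^*(u-Wu)|\le\omega^2\Big(\sum|\tau_i|\Big)^2\le\frac m\lambda\big(|u|^2-|Wu|^2\big).$$
Let $|z|=1$ and $v=(z-W)u$. Then $|u|^2-|Wu|^2\le2|u||v|$ and $(z-1)|u|^2=u^*v-u^*(u-Wu)$. Therefore
$$\|(z-1)(z-W)^{-1}\|\le1+2m/\lambda.$$

Set the inputs $V_t$ to zero for $t\ge N$, and treat $G_0$ as an input at time $-1$. Parseval's identity gives
$$\sum_{t<N}|G_{t+1}-G_t|^2\le Cm^2\Big(|G_0|^2+\sum_{t<N}|V_t|^2\Big).$$
With (5.1), this verifies the first hypothesis of Lemma 2.5 with $K=Cm^3$. So $\sum|s^k|^2<\infty$ when $\varepsilon\le cm^{-3}$. Conclude as in Theorem 3.7. ∎

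For the converse we construct a periodic run for a slightly nonsymmetric linear map, and then interpolate it by a gradient.

Let $N$ be a large multiple of 100. Put $M=N-100$, $\varphi=2\pi/N$, $\alpha=2\pi/M$, and
$$c_0=\cot\frac\varphi2,\qquad c_\pm=\cot\frac{\alpha\pm\varphi}2.$$
Define $\zeta$ and $\nu$ by
$$2(1-\zeta)c_0=\zeta(c_--c_+),\qquad\nu\zeta(c_++c_-)=2\lambda. \tag{5.2}$$
As $N\to\infty$, $\zeta\sim200/N$ and $\nu\sim\pi\lambda/N$. Put
$$a_k=\big(\sqrt{1-\zeta},\ \sqrt\zeta\cos k\alpha,\ \sqrt\zeta\sin k\alpha\big),\qquad\Omega(y_1,y_2,y_3)=\nu\,(0,y_3,-y_2).$$

The vectors $v_0=(1,0,0)$ and $v_\pm=(0,1,\mp\mathrm i)/\sqrt2$ are orthonormal in $\mathbb C^3$, and $\Omega v_\pm=\mp\mathrm i\nu v_\pm$. We have
$$e^{\mathrm ik\varphi}a_k=\sqrt{1-\zeta}\,e^{\mathrm ik\varphi}v_0+\sqrt{\zeta/2}\,\big(e^{\mathrm ik(\varphi+\alpha)}v_++e^{\mathrm ik(\varphi-\alpha)}v_-\big).$$
Define $Y_k$ by dividing each term of frequency $\chi$ on the right by $e^{\mathrm i\chi}-1$. Then $Y_{k+1}-Y_k=e^{\mathrm ik\varphi}a_k$, and $Y_k$ has period $L=MN/100$.

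Let $X_k=(\mathrm{Id}+\Omega)Y_k$. Using $(e^{\mathrm i\chi}+1)/(e^{\mathrm i\chi}-1)=-\mathrm i\cot(\chi/2)$ and (5.2), we get
$$a_k^T(X_k+X_{k+1})=-\mathrm ie^{\mathrm ik\varphi}\Big[(1-\zeta)c_0+\tfrac\zeta2(1-\mathrm i\nu)c_+-\tfrac\zeta2(1+\mathrm i\nu)c_-\Big]=-\lambda e^{\mathrm ik\varphi}.$$
Since also $a_k^T(X_{k+1}-X_k)=e^{\mathrm ik\varphi}$, it follows that
$$a_k^TX_{k+1}=(1-\omega)\,a_k^TX_k. \tag{5.3}$$

Identify $\mathbb C^3$ with $\mathbb R^6$, and take the $2M$ rows $a_0,\mathrm ia_0,\dots,a_{M-1},\mathrm ia_{M-1}$. Put
$$y^{2k}=Y_k,\qquad y^{2k+1}=Y_k+\cos(k\varphi)\,a_k,\qquad g^l=(\mathrm{Id}+\Omega)y^l.$$
Because $\Omega$ and the $a_k$ are real, the real and imaginary parts of (5.3) decouple. So each step $s^l=y^{l+1}-y^l$ is parallel to its row and multiplies that row's residual by $1-\omega$. The next lemma is proved in the Appendix.

**Lemma 5.2.** *If $N\ge C$ and $\gamma-\lambda\ge\beta\nu^2\zeta$, then for all $i,j$, with $\Delta y=y^j-y^i$,*
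$$|\langle g^i+g^j,\Delta y\rangle|\le\gamma|\Delta y|^2-\beta|\Omega\Delta y|^2.$$

**Theorem 5.3.** *For fixed $\kappa>1$, $c\,m^{-3}\le\mu_c(m)\le C\,m^{-3}$. For large $m$, the upper bound is witnessed by a periodic run in $\mathbb R^6$.*

*Proof.* The lower bound is Lemma 5.1. For large $m$, let $N$ be the largest multiple of 100 with $2N\le m$. Since $\nu^2\zeta=O(N^{-3})$, Lemma 5.2 applies with $\omega=1+\sigma+Cm^{-3}$.

As $\Omega$ is skew, $\langle\Delta g,\Delta y\rangle=|\Delta y|^2$. So Lemma 2.3 provides $\psi\in\mathcal F$ with $\psi(y^l)=0$ and $\nabla\psi(y^l)=g^l$ for all $l$. For $f=\psi^*$ and $b=0$, the sequence $x^l=g^l$ is a nonconstant periodic run in cyclic order. ∎

## 6 Additional remarks

Theorems 3.7, 4.2 and 5.3 establish (1.2). In particular, for each $\kappa>1$ and all large $m$, there is an $\omega$ for which cyclic order solves every problem of the class while some periodic order diverges to infinity.

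The same lemmas give a result for exact linesearches, where Kiwiel's algorithm needs no modification.

**Corollary 6.1.** *Let $K(m)$ be the least constant such that*
$$|x^j-x^i|^2\le K(m)\,[q(p^j)-q(p^i)]\qquad(i<j)$$
*for all runs with $\omega=1$, $f\in\mathcal F$ and at most $m$ consistent equations. For $m\ge2$,*
$$\tfrac12\,2^{2^{\lfloor m/2\rfloor-1}}\le K(m)\le2^{2^{Cm}}.$$
*The lower bound holds for the costs $\frac12|x-x^1|^2$.*

*Proof.* An exact step gains at least $\sigma|s^k|^2/2$, and $|x^j-x^i|\le|y^j-y^i|/\sigma$. So Lemma 3.5 gives the upper bound.

For the lower bound take $b=0$, so that $q(p)=\text{const}-\frac12|x(p)|^2$. Use Lemma 4.1 with $k=\lfloor m/2\rfloor-1$, and project $x^1=z_{-1}$ successively onto the lines with $\theta=-1+2\eta,\dots,0$. The displacement is at least 1. Each of the $1/(2\eta)$ projections lowers $\frac12|x|^2$ by at most $4\eta^2$. Imitate the projections within $\xi\to0$. ∎

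Our results concern equations, a constant $\omega$ and a fixed condition number, and they are worst cases over all matrices. The examples of §4 rely on nearly dependent rows. We have not determined the constant multiplying $m$ in the top exponent, nor the dependence on $\kappa$.

## A Appendix

*Proof of Lemma 3.1.* Let $Z_1=Z$, and let $\mathcal H_1$ consist of the forms $\langle a^i,\cdot\rangle$. Suppose $\mathcal H_j$ consists of at most $N_j=m^{2^{j-1}}$ nonzero forms on $Z_j$.

Following [Ban51], choose signs that maximize the length of the signed sum $v$ of their unit normals. Then $|v|\le N_j$, and $v$ has inner product at least 1 in modulus with each normal. Put $u_j=v/|v|$, or take any unit vector of $Z_j$ if $\mathcal H_j$ is empty. Let $Z_{j+1}=Z_j\cap u_j^\perp$.

Each form in $\mathcal H_j$ is a multiple of some $z_j-\ell$, where $\ell$ is a form on $Z_{j+1}$ with $|\ell|\le N_j$. Let $\mathcal L_j$ consist of these $\ell$ and 0. Let $\mathcal H_{j+1}$ consist of the nonzero differences of members of $\mathcal L_j$, up to sign. There are at most $N_j(N_j+1)/2\le N_{j+1}$ of them.

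We build $F_j$ one coordinate at a time. Call a map $G:Z_i\to Z_i$ *tangent* if it maps $\ker h$ into itself for each $h=z_i-\ell$, $\ell\in\mathcal L_i$. If such a $G$ has Lipschitz constant $L$, then comparing $z$ with its projection onto $\ker h$ gives
$$|h(G(z))|\le L|h(z)|. \tag{A.1}$$

The map $\delta_ju_j$ is tangent on $Z_j$. Suppose $G$ is tangent on $Z_{i+1}$ with constant $L$. On the union of the graphs of the forms in $\mathcal L_i$, define
$$\phi(\ell(z),z)=\ell(G(z)).$$
By (A.1) applied to $\ell-\ell'$,
$$|\ell(G(z))-\ell'(G(z'))|\le L|\ell(z)-\ell'(z')|+2N_iL|z-z'|.$$
So $\phi$ is well defined and has Lipschitz constant at most $(1+2N_i)L$. Extend it to $Z_i$ with the same constant, and truncate it to $[-N_i|G|,N_i|G|]$. The truncation does not change it on the graphs.

Then $(\phi,G)$ is tangent on $Z_i$. Its Lipschitz constant is at most $4N_iL$, and its norm is at most $2N_i|G|$. At $i=1$ we obtain $F_j$. Since $\prod_i4N_i\le(4m)^{2^m}$, (a) and (b) hold.

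For $i\le j$, (c) follows from (A.1); this includes the row forms. For $i>j$ we have $h(F_j)=0$. ∎

*Proof of Lemma 5.2.* Put
$$\Gamma(i,j)=\langle g^i+g^j,y^j-y^i\rangle=|y^j|^2-|y^i|^2+2\langle\Omega y^i,y^j\rangle.$$
Then $\Gamma(l,l+1)=-\lambda|s^l|^2$, and
$$\Gamma(i,j)=\Gamma(i,l)+\Gamma(l,j)-2\langle\Omega(y^l-y^i),y^j-y^l\rangle. \tag{A.2}$$
By periodicity and antisymmetry we may assume $0<j-i\le L$.

*Long windows: $j-i\ge202$.* Let $[2k,2k+2t]$ be the largest subwindow with even ends, so that $100\le t\le L/2$. Put $\Delta Y=Y_{k+t}-Y_k$.

If $t\le N/2$, the $v_0$ component gives $|\Delta Y|^2\ge(1-\zeta)(2t/\pi)^2$. Since $\alpha-\varphi=2\pi/L$, the $v_-$ component always gives $|\Delta Y|^2\ge(\zeta/2)(2t/\pi)^2$. For large $N$, these bounds imply
$$|\Delta Y|^2\ge100t/6.$$

The norm $|Y_k|$ is constant, and
$$\Gamma(2k,2k+2t)=-d_+\sin t(\alpha+\varphi)-d_-\sin t(\alpha-\varphi),\qquad d_\pm=\frac{\nu\zeta}{4\sin^2((\alpha\pm\varphi)/2)}.$$
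For $t=1$ this equals $-\lambda$. Hence its modulus is at most $\lambda t$.

The at most two remaining steps have length at most 1, so $|\Delta y|\ge|\Delta Y|/2$. By (A.2) and $\lambda\le\gamma$,
$$|\Gamma(i,j)|\le\lambda(t+2)+4\nu(|\Delta Y|+1)\le\big(0.48\gamma+O(\nu)\big)|\Delta y|^2.$$
This suffices for large $N$.

*Short windows: $j-i<202$.* Write $s^l$ as $t_l$ times its unit row. Steps of different parity lie in orthogonal $\Omega$-invariant subspaces. For steps of equal parity,
$$\langle s^k,s^l\rangle=t_kt_l\big(1+O(1/N)\big).$$
Also $\|\Omega\|=O(1/N)$ and $|\Omega s^l|^2=\nu^2\zeta t_l^2$. Expanding by (A.2) gives
$$\gamma|\Delta y|^2-\beta|\Omega\Delta y|^2-|\Gamma(i,j)|\ge(\gamma-\lambda-\beta\nu^2\zeta)\sum_lt_l^2+2\sum_{\substack{k<l\\k\equiv l\ (2)}}t_kt_l\big(\gamma+O(1/N)\big).$$
If no product in the last sum is negative, we are done.

Otherwise $\cos k\varphi$ or $\sin k\varphi$ changes sign within the window. Since $4\mid N$, it passes through an exact zero. So the window contains at least three steps of that parity, and hence at least two of the other. All coefficients of the first parity are $O(1/N)$. Those of the other have a common sign and modulus $1+O(1/N)$. The last sum is therefore positive for large $N$. ∎
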